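# The number of markers needed to correct for spatial stratification in genome-wide association studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Association studies infer ancestry from a panel of markers in order to remove confounding by geography. We ask how large the panel must be for this to work as well as knowing where each individual comes from. We use the stationary allele frequency model of Bhaskar, Javanmard, Courtade and Tse, with squared genetic distance growing like spatial distance to a power $\alpha\in(0,2)$, and we let the trait depend on location arbitrarily. For $n$ individuals the answer is $n^{\alpha/(2+\alpha)}$ markers, up to a factor $n^{o(1)}$. Under exponential covariance decay this is the cube root of the sample size.

Above the threshold, a polynomial-time test, Nested Ancestry Balancing (NAB), is asymptotically calibrated uniformly over environments and has the power of the efficient test based on true locations. It needs no individuals of known origin, and of the covariance function it uses only $\alpha$. Below the threshold, no test can detect effects of order $n^{-1/2}$ in every environment. Principal components and linear mixed models need a nearly linear number of markers.

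## 1 Introduction

Allele frequencies and environmental exposures both vary across a landscape, so a SNP can be correlated with a trait that it does not affect. The standard remedies are principal components analysis (PCA) (Price et al., 2006), linear mixed models (LMMs) (Kang et al., 2010) and genetic matching (Luca et al., 2008). Simulations of spatially structured populations show that confounding can survive such corrections, particularly when the environment changes sharply (Mathieson and McVean, 2012; Zaidi and Mathieson, 2020).

Bhaskar et al. (2016) modeled allele frequencies as independent stationary random surfaces with an unknown common covariance. Their test, SCGAP, estimates two coordinates per individual and smooths each SNP over the estimated map. With 2,000 simulated individuals and 50,000 SNPs, it was almost as powerful as the same test run on the true coordinates. A larger sample, however, is sensitive to confounding on finer spatial scales, and these take more markers to resolve. How fast must the number of markers $p$ grow with $n$ for inferred ancestry to remain as good as true ancestry?

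Earlier theory covers neighboring questions. For a single axis of variation, Price et al. (2006, Supplementary Note) relate the accuracy of PCA to $F_{ST}\,p$, and Feldman and Rosset (2026) determine when principal components carry geographic information in a Wright–Fisher model. Work on spatial confounding explains the roles of scale and roughness when locations are observed (Paciorek, 2010; Huang, 2026).

The closest results concern causal inference from many noisy proxies of a latent confounder. Feng (2020) obtains root-$n$ inference by matching and local PCA, and Deaner et al. (2025) attain the known-confounder efficiency bound by kernel smoothing. Both require the outcome and the treatment to depend at least Lipschitz continuously on the confounder. Here neither does: the allele frequency surfaces are rough, and the environment is only bounded. We also know of no matching lower bound on the number of proxies in that literature.

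We show that the critical panel size is
$$p_*=n^{\alpha/(2+\alpha)} .$$
For the exponents $\alpha=0.5,\,1,\,1.5$ simulated by Bhaskar et al., this is $n^{1/5}$, $n^{1/3}$ and $n^{3/7}$. Our test reaches this threshold using only the first two moments of the allele frequency process, and the lower bound applies to all tests.

The construction borrows several ideas. Local PCA on split proxies is used by Feng (2020), and we combine it with the Nyström extension (Williams and Seeger, 2001). Choosing weights to minimize a kernel norm follows Kallus (2020). Improving the weights one scale at a time is in the spirit of wavelet lifting (Sweldens, 1998) and operator-adapted bases (Owhadi, 2017).

## 2 Methods

### 2.1 Model

Individual $i$ has an unobserved origin $z_i\in\Omega=[0,1]^2$ and an observed trait $y_i$. SNP $0$ is to be tested, and SNPs $1,\dots,p$ form a panel of null markers. Fix $\alpha\in(0,2)$ and $c_0>0$.

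**(A1)** The pairs $(z_i,y_i)$ are i.i.d. The density of $z_i$ lies between $c_0$ and $1/c_0$ on $\Omega$. Moreover $|y_i|\le1$ and $\operatorname{Var}(y_i\mid z_i)\ge c_0$.

**(A2)** The allele frequency surfaces $q_0,\dots,q_p:\mathbb R^2\to(0,1)$ are measurable random fields, independent of each other and of the pairs $(z_i,y_i)$. They have constant means $\mu_\ell$, heterozygosities $h_\ell=\mathbb E[2q_\ell(1-q_\ell)]\ge c_0$, and common covariance
$$\eta(z-z')=\int e^{\mathrm i\langle\omega,z-z'\rangle}f(\omega)\,d\omega,\qquad c_0(1+|\omega|)^{-2-\alpha}\le f(\omega)\le c_0^{-1}|\omega|^{-2-\alpha}. \tag{1}$$

We call $\lambda(z)=\mathbb E[y_i\mid z_i=z]$ the environment and assume no regularity of it. Condition (1) allows anisotropy and covers the simulation families of Bhaskar et al. (Supplementary Information §1.1).

Given all these variables, the genotypes are independent, with
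$$x_{i\ell}\sim\mathrm{Binomial}(2,q_\ell(z_i))\quad(\ell\ge1),$$
$$x_{i0}\sim\mathrm{Binomial}(2,\theta_i),\qquad \operatorname{logit}\theta_i=by_i+\operatorname{logit}q_0(z_i).$$
This is the retrospective model of Song et al. (2015) used by SCGAP, with the intercept included in $q_0$. The null hypothesis is $b=0$. We write $x_\ell\in\mathbb R^n$ for the genotypes at SNP $\ell$.

### 2.2 Algorithm

Let $K_{ij}=\eta(z_i-z_j)$ and $\mathcal E(w)=w^{\mathsf T}Kw$. For fixed locations, a fixed vector $w$ and a null SNP,
$$\operatorname{Var}\langle w,x_\ell\rangle=4\mathcal E(w)+h_\ell\|w\|^2 . \tag{2}$$
The second term is binomial sampling noise, and the first is due to stratification. We seek an adjusted trait $w$ that keeps the individual variation in $y$ and has $\mathcal E(w)=o(n)$. NAB does this in three steps, specified fully in Supplementary Information §1.2 and §2.

(1) Group the individuals into nested cells, from coarse to fine. Each round applies PCA within the neighborhoods found in the previous round.

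(2) Center the trait within the finest cells. Then merge cells from fine to coarse. At each merge, shift the values on subcells so as to minimize their association with unused panel SNPs.

(3) With the resulting vector $w$, refer
$$T=\frac{\sum_i w_ix_{i0}}{\big(\sum_i w_i^2\,\mathbf 1\{x_{i0}=1\}\big)^{1/2}}$$
to the standard normal distribution.

The first two steps do not involve the tested SNP, so each further test costs $O(n)$ operations.

## 3 Results

### 3.1 Calibration and power above the threshold

If locations are observed and $q_0$ is a nuisance function, the efficient score for $b$ at zero is $(y_i-\lambda(z_i))(x_{i0}-2q_0(z_i))$. The corresponding oracle statistic has noncentrality $b\sqrt{nI}$, where
$$I=\mathbb E\big[\,2q_0(z_i)(1-q_0(z_i))\operatorname{Var}(y_i\mid z_i)\;\big|\;q_0\big].$$

**Theorem 1.** *Fix $\alpha$, $c_0$ and the law of $q_0$. Let everything else vary with $n$, subject to (A1) and (A2). Suppose that $b=O(n^{-1/2})$ and*
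$$p\ \ge\ p_*\exp\big((\log n)^{3/4}\big). \tag{3}$$
*Let $\mathcal F$ be generated by all variables except $x_0$. There are $\mathcal F$-measurable $I_n\ge I-o_P(1)$ such that the conditional law of*
$$T-b\sqrt{nI_n}$$
*given $\mathcal F$ converges weakly to $N(0,1)$, in probability. If the law of $(z_i,y_i)$ does not depend on $n$, then $I_n\to I$ in probability.*

Since the environment may change with $n$, the level is controlled uniformly over environments. Calibration also holds conditionally on the realized surface $q_0$, and no genomic control is needed.

### 3.2 Impossibility below the threshold

In the isotropic model of Bhaskar et al., $q_\ell=\operatorname{logit}^{-1}(G_\ell)$, where $G_\ell$ is a centered Gaussian field with covariance $\exp(-(\alpha_1|z-z'|)^\alpha)/\alpha_0$.

**Theorem 2.** *Consider the isotropic model with uniform sampling. For all $n,p\ge1$ there is a trait $y_i\in\{-1,1\}$ with $|\lambda|\le1/2$ and the following property. For every $\delta\in(0,1)$, the laws of $(y,x_0,\dots,x_p,q_1,\dots,q_p)$ under $b=0$ and under*
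$$b=\frac{\delta}{\sqrt n}\Big(\frac{p_*}{p}\Big)^{\frac{2+\alpha}{4+4\alpha}} \tag{4}$$
*are within total variation distance $C\delta$, where $C$ depends only on $\alpha,\alpha_0,\alpha_1$.*

Thus if $p=o(p_*)$, the power of every test against $b=O(n^{-1/2})$ exceeds its size by $o(1)$. This holds even if the test is told the environment, the covariance and every panel surface.

A heuristic explains the exponent. An environmental pattern of wavelength $s$ produces a spurious covariance of order $s^{1+\alpha/2}$, which matters when $s\gtrsim n^{-1/(2+\alpha)}$. Each marker carries information of order $s^\alpha$ for distinguishing two places a distance $s$ apart. So $s^{-\alpha}=p_*$ markers are needed at the finest relevant scale.

### 3.3 Comparison with PCA and linear mixed models

Call $w=y-v$ a *linear adjustment* if $v\in\operatorname{span}(\mathbf 1,x_1,\dots,x_p)$ and $\|v\|\le\|y\|$. Regression on any number of principal components is of this form. So is the LMM score vector, with any variance ratio.

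**Proposition 3.** *Assume (A2), uniform sampling, $c_0\le q_\ell\le1-c_0$ for $\ell\ge1$, and $1\le p\le n/(\log n)^2$. For large $n$ there is a trait $y_i\in\{-1,1\}$ with $|\lambda|\le1/2$ such that, with probability at least $0.9$, every linear adjustment satisfies*
$$\mathcal E(w)\ge c\,\frac np\,\|w\|^2 ,$$
*where $c>0$ depends only on $\alpha$ and $c_0$.*

By (2), the null variance of these methods is inflated by a factor of order at least $n/p$. For example, when $\alpha=1$ and $p=\sqrt n$, their inflation grows at least like $\sqrt n$, while NAB is calibrated and has oracle power.

## 4 Discussion

Bhaskar et al. proposed that a two-dimensional description of ancestry can do the work of a larger number of linear factors. Our results give that idea a precise form: using the spatial structure reduces the required panel from nearly $n$ markers to $n^{\alpha/(2+\alpha)+o(1)}$, and the exponent cannot be improved.

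The results are asymptotic, and we have not run NAB on data. Its tuning was chosen for the proof, and the constants deteriorate when differentiation is weak. We assume that $\alpha$ is known and that the panel SNPs are unlinked and have no effect on the trait. We have not determined whether the subpolynomial factor in (3) can be removed, or the smallest detectable effect when $p$ is well below $p_*$.

---

# Supplementary Information

## §1 Probabilistic model and construction of the cells

Constants $c,C>0$ depend only on $\alpha$ and $c_0$ and may change between lines. Define the genetic distance by $d_{ij}^2=2(\eta(0)-\eta(z_i-z_j))$. It is the $L^2$ distance between $q_\ell(z_i)$ and $q_\ell(z_j)$, so it is a metric bounded by $1$. Rescaling $\omega$ in (1) gives
$$c|z_i-z_j|^\alpha\le d_{ij}^2\le C|z_i-z_j|^\alpha. \tag{5}$$

### §1.1 Relation to previous spatial models

Let $\varrho$ be the correlation function of $G_\ell$ in the isotropic model. The Hermite expansion of the logistic function gives $\eta=\sum_{j\ge1}a_j\varrho^j$ with $a_j\ge0$. That function is increasing with bounded derivative, so $a_1>0$ and $\sum_j ja_j<\infty$.

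The spectral density of $\varrho^j$ is $j^{-2/\alpha}g(j^{-1/\alpha}\omega)$, where $g$ is an isotropic $\alpha$-stable density. In dimension $D$ such a density is comparable to $(1+|\omega|)^{-D-\alpha}$ (Blumenthal and Getoor, 1960). Hence $a_1g\le f\le C|\omega|^{-2-\alpha}\sum_jja_j$, which is (1).

For the directional model, let each SNP draw its own direction from the von Mises distribution. The same argument on the line gives a spectral density $f_1$ with $c(1+|t|)^{-1-\alpha}\le f_1(t)\le C|t|^{-1-\alpha}$. Averaging over directions gives $f(\omega)\asymp f_1(|\omega|)/|\omega|$, and (1) holds again.

### §1.2 Step (1): nested cells

Set
$$k_*=\lceil(\log n)^{1/3}\rceil,\qquad A=n^{1/((2+\alpha)k_*)},\qquad L=k_*+\lceil3/\alpha\rceil,$$
$$s_k=A^{-k},\qquad \tau_k=s_k^{\alpha/2},\qquad m_k=ns_k^2 .$$
The last three are the spatial radius, genetic radius and size of a level-$k$ cell, up to constants. Note that $m_{k_*}=\tau_{k_*}^{-2}=p_*$.

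Split the panel into $3L$ batches of $p'=\lfloor p/(3L)\rfloor$ SNPs. For a batch $\mathcal B$ put
$$\hat K=\frac1{p'}\sum_{\ell\in\mathcal B}Y_\ell,\qquad Y_\ell=\tfrac14\big(x_\ell x_\ell^{\mathsf T}-\operatorname{diag}(\mathbf 1\{x_{i\ell}=1\})_i\big).$$
The diagonal correction is the one that Bhaskar et al. use to estimate $\eta(0)$. Given the locations, $\mathbb EY_\ell=K+\mu_\ell^2\mathbf 1\mathbf 1^{\mathsf T}$, where $\mathbf 1$ is the all-ones vector.

Start from $N_0(i)=\{1,\dots,n\}$. For $k=0,\dots,L-1$, compute $\hat K$ and $\hat K'$ from two unused batches, and do the following for each $i$.

1. Let $S=\bigcup_{j\in N_k(i)}N_k(j)$. Let $H$ be the orthogonal projection onto zero-sum vectors supported on $S$.
2. Retain the orthonormal eigenpairs $(\sigma_a,u_a)$ of $H\hat KH$ with $\sigma_a\ge\beta_k:=m_{k+1}\tau_{k+1}^2/A$.
3. Put
$$\hat d_{ij}^{\,2}=\sum_a\sigma_a^{-1}\big((\hat K'u_a)_i-(\hat K'u_a)_j\big)^2,\qquad N_{k+1}(i)=\{j\in N_k(i):\hat d_{ij}\le\tfrac32\tau_{k+1}\}.$$

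For each $1\le k\le L$, choose a maximal set of *centers* $j$ whose sets $N_k(j)$ are pairwise disjoint. Let $\pi_k(i)$ be the center $j$ with $i\in N_k(j)$ if there is one. Otherwise let it be any center with $N_k(i)\cap N_k(j)\neq\emptyset$.

The level-$k$ *cells* are the fibers of $\pi_k\circ\cdots\circ\pi_L$, and the whole sample is the only level-$0$ cell. These partitions are nested. We call the level-$L$ cells *leaves*.

**Proposition 4.** *Under (3), the following holds with probability tending to one. Every level-$k$ cell $U$ has a member with location $z_U$ such that*
$$\{i:|z_i-z_U|\le cs_k\}\subseteq U\subseteq\{i:|z_i-z_U|\le Cs_k\}, \tag{6}$$
*and $cm_k\le|U|\le Cm_k$.*

## §2 Association testing procedure

**Step (2): balancing.** Let $\Pi$ be the orthogonal projection onto vectors that are constant on leaves, and put $r=y-\Pi y$.

Centering alone is not enough. If $\lambda$ rises from west to east inside every leaf, the residuals of all leaves correlate in the same way with a large-scale cline, and these errors add. The following recursion removes them.

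For each cell $U$ of level $k_*-1$, let $w_U=r\mathbf 1_U$ be the restriction of $r$ to $U$. For $k=k_*-2,\dots,0$, take an unused batch $\mathcal B$ and do the following for each level-$k$ cell $U$.

1. Let $\bar w_U=\sum_Vw_V$, summed over the level-$(k+1)$ cells $V\subseteq U$.
2. Let $\mathcal V_U$ be the space of zero-sum vectors supported on $U$ and constant on level-$(k+2)$ cells.
3. Let $w_U$ minimize $\sum_{\ell\in\mathcal B}\langle v,x_\ell\rangle^2$ over $v\in\bar w_U+\mathcal V_U$.

The output $w$ is the vector at level $0$. Every $w_U$ has sum zero, is supported on $U$, and satisfies $w_U-\Pi w_U=r\mathbf 1_U$.

**Proposition 5.** *Under (3), $\mathcal E(w)+\|w-r\|^2=o_P(n)$.*

**Step (3): testing.** We compute $T$ as in the main text, with $T=0$ if the denominator vanishes. The denominator uses the fact that the variance of a binomial genotype equals the probability that it is heterozygous.

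## §3 Proofs

### §3.1 Preliminaries

Write $X\ll X'$ if $X\le A^{-M}X'$ for every fixed $M$ and all large $n$. Since $\log A\asymp(\log n)^{2/3}$, we have $C^L\log n=A^{o(1)}$. Condition (3) gives, uniformly in $0\le k\le L$,
$$p'\tau_k^2\gg1,\qquad m_k\tau_k^2\ge A^{-O(1)},\qquad m_{L+1}\gg1. \tag{7}$$

Apply the Chernoff bound to a grid of squares with side between $s_{L+1}/8$ and $s_{L+1}/4$. With probability tending to one,
$$cn\rho^2\le\#\{i:|z_i-z|\le\rho\}\le Cn\rho^2\quad\text{for all }z\in\Omega,\ s_{L+1}\le\rho\le2. \tag{8}$$
In §3.2 and §3.3 we condition on the traits and on locations satisfying (8). The panel SNPs are then independent.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) in the following form. Let $M_1,\dots,M_N$ be independent symmetric matrices of size at most $n$, with $\|M_j\|\le R$ and $\|N^{-1}\sum_j\mathbb EM_j^2\|\le v$. With probability at least $1-n^{-5}$,
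$$\Big\|\frac1N\sum_j(M_j-\mathbb EM_j)\Big\|\le C\Big(\sqrt{\frac{v\log n}N}+\frac{R\log n}N\Big). \tag{9}$$

Regard $\Phi_i=q_1(z_i)-\mu_1$ as an element of $L^2$, and put $\Phi(v)=\sum_iv_i\Phi_i$. Then $\mathcal E(v)=\|\Phi(v)\|^2$ and $d_{ij}=\|\Phi_i-\Phi_j\|$. We identify $v$ with the measure $\sum_iv_i\delta_{z_i}$, and extend $\mathcal E$ to finite signed measures by $\mathcal E(\gamma)=\int|\hat\gamma|^2f$.

**Lemma 6.** *Let $\psi\in C^2$ be supported in the unit ball, and let $0<\rho\le C$. For every $\gamma$ and every point $\zeta$,*
$$\Big|\int\psi\Big(\frac{z-\zeta}\rho\Big)d\gamma(z)\Big|\le C\rho^{-\alpha/2}\|\psi\|_{C^2}\,\mathcal E(\gamma)^{1/2}.$$

*Proof.* By Fourier inversion, Cauchy–Schwarz and (1), the square of the left side is at most $C\mathcal E(\gamma)$ times
$$\int\rho^4|\hat\psi(\rho\omega)|^2(1+|\omega|)^{2+\alpha}d\omega=\rho^{-\alpha}\int|\hat\psi(\omega)|^2(\rho+|\omega|)^{2+\alpha}d\omega .$$
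The last integral is at most $C\|\psi\|_{C^2}^2$ because $2+\alpha<4$. ∎

**Lemma 7.** *Let $s\le1$. Let $\gamma_j$ be finitely many signed measures supported in balls $B(\zeta_j,Cs)$ whose centers are $cs$-separated. If each $\gamma_j$ annihilates affine functions, then*
$$\mathcal E\Big(\sum_j\gamma_j\Big)\le C\sum_j\mathcal E(\gamma_j).$$

*Proof.* Take a smooth radial probability density $\phi$ supported in the unit ball, and put $\phi_t=t^{-2}\phi(\cdot/t)$. Then $\int_0^\infty t^{1+\alpha}|\hat\phi(t\omega)|^2dt=c|\omega|^{-2-\alpha}$. At any point, at most $C(1+t/s)^2$ of the functions $\gamma_j*\phi_t$ are nonzero. By (1), Plancherel and Cauchy–Schwarz,
$$\mathcal E\Big(\sum_j\gamma_j\Big)\le C\sum_j\int_0^\infty t^{1+\alpha}(1+t/s)^2\,\|\gamma_j*\phi_t\|_2^2\,dt .$$
The range $t\le s$ contributes at most $C\mathcal E(\gamma_j)$, because
$$\int_0^st^{1+\alpha}|\hat\phi(t\omega)|^2dt\le C\min(1,|\omega|^{-2-\alpha})\le Cf(\omega).$$

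For $t>s$, subtract from $z\mapsto\phi_t(x-z)$ its first-order Taylor polynomial at $\zeta_j$. Multiply the remainder by a cutoff at scale $s$ that equals one on $B(\zeta_j,Cs)$. Neither operation changes the integral against $\gamma_j$. Rescaled to the unit ball, the resulting function has $C^2$ norm at most $Cs^2t^{-4}$. Lemma 6 gives
$$|\gamma_j*\phi_t|\le Cs^{2-\alpha/2}t^{-4}\mathcal E(\gamma_j)^{1/2}.$$
The support of $\gamma_j*\phi_t$ has area at most $Ct^2$. So this range contributes at most $Cs^{2-\alpha}\mathcal E(\gamma_j)\int_s^\infty t^{\alpha-3}dt\le C\mathcal E(\gamma_j)$. ∎

### §3.2 Proof of Proposition 4

We show by induction that, for all $i$,
$$\{j:d_{ij}\le\tau_k\}\subseteq N_k(i)\subseteq\{j:d_{ij}\le2\tau_k\}. \tag{10}$$
This holds for $k=0$. Assume it at level $k$, condition on the batches used so far, and fix $i$. It suffices to prove that $|\hat d_{ij}-d_{ij}|\le\tau_{k+1}/2$ for all $j\in N_k(i)$.

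Abbreviate $m=m_k$, $\tau=\tau_k$ and $\beta=\beta_k=m\tau^2A^{-3-\alpha}$. Members of $S$ are within genetic distance $4\tau$ of $i$. Hence $|S|\le Cm$ and
$$\operatorname{tr}(HKH)\le\sum_{j\in S}d_{ij}^2\le Cm\tau^2 .$$

*The first batch.* Since $\|Hx_\ell\|^2\le Cm$, we have $\|HY_\ell H\|\le Cm$ and $(HY_\ell H)^2\preceq CmHx_\ell x_\ell^{\mathsf T}H+H$. By (2) and (7),
$$\|\mathbb E(HY_\ell H)^2\|\le Cm(m\tau^2+1)\le A^{O(1)}m^2\tau^2 .$$
Put $\Delta=H(\hat K-K)H$. Then (9) and (7) give
$$\|\Delta\|\le A^{O(1)}\big(m\tau/\sqrt{p'}+m/p'\big)\ll\beta .$$
Each retained eigenvector therefore has $u_a^{\mathsf T}Ku_a\ge\beta/2$, and the trace bound shows that there are $A^{O(1)}$ of them. The Gram matrix of the elements $e_a=\Phi(u_a)/\sqrt{\sigma_a}$ differs from the identity by at most $\|\Delta\|/\beta\ll1$ in operator norm.

*The second batch.* Condition on the first batch. The scalar $(Y_\ell u_a)_j$ has mean $(Ku_a)_j$, because $u_a$ sums to zero. It is bounded by $C\sqrt m$, and its second moment is at most $C(m\tau^2+1)\le A^{O(1)}\beta$. By (9) and (7),
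$$\big|\sigma_a^{-1/2}(\hat K'u_a)_j-\langle\Phi_j,e_a\rangle\big|\le A^{O(1)}\Big(\frac1{\sqrt{p'}}+\frac1{p'\tau}\Big)\ll\tau .$$
Let $Q$ be the orthogonal projection onto the span of the $e_a$. Since $d_{ij}\le2\tau$, these bounds imply
$$\hat d_{ij}=\|Q(\Phi_i-\Phi_j)\|+o(\tau_{k+1}).$$

*The discarded components.* For $j\in N_k(i)$, let $\nu_j$ be the uniform probability vector on $\{j':d_{jj'}\le\tau_{k+1}/8\}$. This set lies in $S$, and by (5) and (8) it has at least $cm_{k+1}$ members. With $v=\nu_i-\nu_j$ we have $\|\Phi_i-\Phi_j-\Phi(v)\|\le\tau_{k+1}/4$.

Let $v'$ be the component of $v$ orthogonal to the retained eigenvectors. Then
$$\|\Phi(v')\|^2\le(\beta+\|\Delta\|)\|v\|^2\le C\tau_{k+1}^2/A .$$
So $\Phi_i-\Phi_j$ is within $(1/4+o(1))\tau_{k+1}$ of the range of $Q$. This completes the induction. We used (9) at most $2Ln^3$ times, so the total failure probability tends to zero.

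*The cells.* By (10), the map $\pi_k$ moves an individual a genetic distance of at most $4\tau_k$. For large $n$, the composition $\pi_{k+1}\circ\cdots\circ\pi_L$ therefore moves it by at most $\tau_k/2$. The cell with center $j$ thus contains $\{i:d_{ij}\le\tau_k/2\}$ and lies in $\{i:d_{ij}\le5\tau_k\}$. Now apply (5) and (8). ∎

### §3.3 Proof of Proposition 5

Condition on cells satisfying Proposition 4, and put $F(v)=\mathcal E(v)+\|\Pi v\|^2$. We must show that $F(w)=o_P(n)$.

*The starting level.* Let $i^\circ$ be the center of the leaf containing $i$. Since $r$ sums to zero on each leaf, $\Phi(r\mathbf 1_U)=\sum_{i\in U}r_i(\Phi_i-\Phi_{i^\circ})$. As $|r_i|\le2$, this gives $F(r\mathbf 1_U)\le C\tau_L^2|U|^2$. Summing over the cells of level $k_*-1$,
$$\sum_UF(w_U)\le Cn\,m_{k_*-1}\tau_L^2\le Cn/A. \tag{11}$$

*A good correction exists.* Fix a cell $U$ of level $k\le k_*-2$ and put $s=s_{k+1}$. We claim that
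$$\min_{v\in\bar w_U+\mathcal V_U}F(v)\le C\sum_VF(w_V), \tag{12}$$
where $V$ runs over the level-$(k+1)$ cells in $U$.

Let $D_V=\sum_i(w_V)_i(z_i-z_V)$ be the first moment of $w_V$. Lemma 6, applied to a coordinate function times a cutoff, gives $|D_V|\le Cs^{1-\alpha/2}\mathcal E(w_V)^{1/2}$.

Take the point $z_V$ and two points of $\Omega$ displaced from it by $cs/2$, one horizontally and one vertically, with $c\le1$ as in (6). By (8), each of the three is within $s_{k+2}$ of a sampled individual, who belongs to $V$ by (6). Let $W_0,W_1,W_2\subseteq V$ be the level-$(k+2)$ cells of these individuals.

Write $\nu_W=\mathbf 1_W/|W|$ and $g_a=\nu_{W_a}-\nu_{W_0}$ for $a=1,2$. These vectors belong to $\mathcal V_U$, and their first moments are within $o(s)$ of two perpendicular vectors of length $cs/2$. Moreover,
$$F(g_a)\le C(s^\alpha+1/m_{k+2})\le Cs^\alpha,$$
because $m_{k+2}\tau_{k+2}^2\ge1$ when $k+2\le k_*$.

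Hence there are $|t_1|,|t_2|\le C|D_V|/s$ for which $w_V'=w_V+t_1g_1+t_2g_2$ annihilates affine functions, and $F(w_V')\le CF(w_V)$. The points $z_V$ are $cs$-separated by (6), so Lemma 7 gives $\mathcal E(\sum_Vw_V')\le C\sum_V\mathcal E(w_V')$. The vectors $\Pi w_V'$ have disjoint supports. This proves (12).

*Least squares finds such a correction.* Condition on the earlier batches, and let $\bar h\in[c_0,1/2]$ be the average of $h_\ell$ over the current batch. For zero-sum $v$, equation (2) gives
$$J(v):=\frac1{p'}\sum_{\ell\in\mathcal B}\mathbb E\langle v,x_\ell\rangle^2=4\mathcal E(v)+\bar h\|v\|^2 .$$
On the affine space $\bar w_U+\mathcal V_U$ we therefore have
$$cF(v)\le J(v)-\bar h\|r\mathbf 1_U\|^2\le CF(v). \tag{13}$$
By (12), the minimizer $w^*$ of $J$ on this space satisfies $F(w^*)\le C\sum_VF(w_V)$.

Any $v\in\mathcal V_U$ equals $\sum_Wt_W\nu_W$, a sum over at most $CA^4$ cells of level $k+2$. Apply Lemma 6 to a nonnegative bump supported in the inner ball of $W$ in (6), and equal to one on the concentric ball of half the radius. By (8), that smaller ball contains a constant fraction of $W$. Hence $|t_W|\le C\tau_{k+2}^{-1}\mathcal E(v)^{1/2}$. Genotypes are bounded, so
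$$\langle v,x_\ell\rangle^2\le\Lambda J(v)\quad(v\in\mathcal V_U),\qquad\Lambda=CA^8\tau_{k+2}^{-2}\ll p'.$$

Take a $J$-orthonormal basis $(v_a)$ of $\mathcal V_U$ and put $\xi_\ell=(\langle v_a,x_\ell\rangle)_a$. Then $\|\xi_\ell\|^2\le\Lambda$. Define
$$\hat\Sigma=\frac1{p'}\sum_{\ell\in\mathcal B}\xi_\ell\xi_\ell^{\mathsf T},\qquad \hat g=\frac1{p'}\sum_{\ell\in\mathcal B}\langle w^*,x_\ell\rangle\xi_\ell .$$
The mean of $\hat\Sigma$ is the identity. By (9), the event $\mathcal G_U$ that its eigenvalues are all at least $1/2$ has probability at least $1-n^{-5}$. Optimality of $w^*$ gives $\mathbb E\hat g=0$, and independence then gives
$$\mathbb E\|\hat g\|^2\le\frac\Lambda{p'}J(w^*)\le\frac{C\Lambda}{p'}\big(F(w^*)+|U|\big).$$

On $\mathcal G_U$, the coordinates of $w_U-w^*$ are $-\hat\Sigma^{-1}\hat g$. Thus $J(w_U)\le J(w^*)+4\|\hat g\|^2$, and (13) yields
$$\mathbb E\big[F(w_U)\mathbf 1_{\mathcal G_U}\mid\text{earlier batches}\big]\le C\sum_VF(w_V)+|U|/A .$$

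Sum over $U$ and iterate from (11). With $\mathcal G=\bigcap_U\mathcal G_U$, we obtain $\mathbb E[F(w)\mathbf 1_{\mathcal G}]\le C^{k_*}n/A=o(n)$. Since $\mathbb P(\mathcal G)\to1$, Markov's inequality finishes the proof. ∎

### §3.4 Proof of Theorem 1

Work on the event of Proposition 4, which depends only on the locations and the panel. Put
$$a_i=2q_0(z_i)(1-q_0(z_i)),\qquad I_n=\frac1n\sum_ia_ir_i^2 .$$

*The information.* Write $y=\lambda+\varepsilon$, where $\lambda$ now denotes the vector $(\lambda(z_i))_i$. Given the locations, the panel and $q_0$, the projection $\Pi$ is fixed and the $\varepsilon_i$ are independent, bounded and centered. So $\|\Pi\varepsilon\|^2$ has conditional mean at most $\operatorname{rank}\Pi\le Cn/m_L=o(n)$. The cross term $\sum_ia_i\varepsilon_i(\lambda-\Pi\lambda)_i$ is $O_P(\sqrt n)$, and $\sum_ia_i\varepsilon_i^2=nI+O_P(\sqrt n)$. Therefore
$$I_n=I+\frac1n\sum_ia_i(\lambda-\Pi\lambda)_i^2+o_P(1)\ \ge\ I-o_P(1).$$

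If the law of $(z_i,y_i)$ is fixed, the middle term is $o_P(1)$. To see this, approximate $\lambda$ in $L^2(\Omega)$ by a continuous function, and use that leaf diameters tend to zero and that $v\mapsto v-\Pi v$ is a contraction.

In all cases $I\ge c\int_\Omega q_0(1-q_0)$, which is positive and has a fixed law. Hence $1/I_n=O_P(1)$.

*The numerator.* Since $2\theta_i=2q_0(z_i)+by_ia_i+O(b^2)$,
$$\langle w,x_0\rangle=\langle r,x_0-2\theta\rangle+\langle w-r,x_0-2\theta\rangle+2\sum_iw_iq_0(z_i)+b\sum_iw_iy_ia_i+O(b^2\|w\|_1).$$
Given $\mathcal F$, the second term has second moment at most $\|w-r\|^2$. The vector $w$ has sum zero, and $q_0$ is independent of $w$ and the locations. Given these, the third term therefore has second moment $4\mathcal E(w)$. By Proposition 5 both terms are $o_P(\sqrt n)$, and the last term is $O_P(1)$.

In the sum in the fourth term, replacing $w$ by $r$ costs $o_P(n)$. Since $r$ sums to zero on each leaf,
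$$\sum_ir_iy_ia_i-nI_n=\sum_ir_i(\Pi y)_i(a_i-a_{i^\circ}).$$
Averaged over $q_0$, the absolute value of this expression is at most $Cn\tau_L=o(n)$. We conclude that
$$\langle w,x_0\rangle=\langle r,x_0-2\theta\rangle+bnI_n+o_P(\sqrt n).$$

Given $\mathcal F$, the first term is a sum of independent, bounded, centered variables with total variance $nI_n+O(n|b|)$. By the Berry–Esseen theorem, its ratio to $\sqrt{nI_n}$ is conditionally asymptotically $N(0,1)$.

*The denominator.* Its square is $\sum_ir_i^2\mathbf 1\{x_{i0}=1\}+o_P(n)$ by Proposition 5. By Chebyshev's inequality this is $nI_n+o_P(n)$. The theorem follows. ∎

### §3.5 Proof of Theorem 2

Constants here may also depend on $\alpha_0$ and $\alpha_1$. For an integer $M\ge1$, define
$$\lambda(z)=\tfrac12\cos(2\pi Mz^{(1)}),\qquad\mathbb P(y_i=\pm1\mid z_i)=\tfrac12(1\pm\lambda(z_i)), \tag{14}$$
where $z^{(1)}$ is the first coordinate. If $\chi$ is a fixed smooth cutoff equal to one on $\Omega$, then $\int|\widehat{\chi\lambda}|^2(1+|\omega|)^{2+\alpha}d\omega\le CM^{2+\alpha}$. As in Lemma 6, for all locations and all $v$,
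$$\Big(\sum_iv_i\lambda(z_i)\Big)^2\le CM^{2+\alpha}\mathcal E(v). \tag{15}$$
By §1.1, the same bound holds with the covariance of $G_0$ in place of $\eta$.

Take $M=\lceil(np)^{1/(2+2\alpha)}\rceil$ and $t=8b$, with $b$ as in (4). Then $t\le8$ and $t\le C\delta M^{-1-\alpha/2}$. Consider three laws for the data, in which $\operatorname{logit}\theta_i$ equals
$$\mathbb P_0:\ G_0(z_i),\qquad\mathbb P':\ G_0(z_i)+t\lambda(z_i),\qquad\mathbb P_1:\ G_0(z_i)+ty_i/8 .$$
The theorem compares $\mathbb P_0$ with $\mathbb P_1$.

*From $\mathbb P_0$ to $\mathbb P'$.* Condition on the locations, the traits and the panel. By (15), shifting the Gaussian vector $(G_0(z_i))_i$ by $(t\lambda(z_i))_i$ costs at most $Ct^2M^{2+\alpha}\le C\delta^2$ in Kullback–Leibler divergence. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P')\le C\delta$.

*From $\mathbb P'$ to $\mathbb P_1$.* Condition instead on all $p+1$ surfaces, so that the individuals are i.i.d. Let $P_z(\mathbf x)$ be the null probability of the genotypes $\mathbf x\in\{0,1,2\}^{p+1}$ of one individual at $z$. Put $\bar P=\int_\Omega P_z\,dz$ and $S_z=\mathbf x_0-2q_0(z)$.

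Adding $a\in[-4,4]$ to the logit at SNP $0$ multiplies $P_z$ by $1+aS_z+O(a^2)$, and this factor is bounded below by a positive constant. So both laws give the outcome $(y,\mathbf x)$ probability at least $c\bar P$, and the two probabilities differ by
$$\frac t2\int_\Omega P_zS_z\,u_y(z)\,dz+O(t^2)\bar P,$$
where
$$u_y=(1+y\lambda)\big(\lambda-\tfrac y8\big)=\tfrac78\lambda+y\big(\lambda^2-\tfrac18\big).$$

The function $u_y$ is bounded by one and has mean zero on every square of the $M\times M$ grid. Pick a square uniformly, and let $z,z'$ be independent uniform points in it. Then $\mathbb E_{z,z'}[P_{z'}S_{z'}u_y(z)]=0$, so the integral is bounded in absolute value by
$$2\,\mathbb E_{z,z'}|P_z-P_{z'}|+2\,\mathbb E_{z,z'}\big[P_{z'}|q_0(z)-q_0(z')|\big].$$
By Cauchy–Schwarz, its square is at most
$$C\bar P\;\mathbb E_{z,z'}\Big[\big(\sqrt{P_z}-\sqrt{P_{z'}}\big)^2+P_{z'}\big(q_0(z)-q_0(z')\big)^2\Big].$$

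Squared Hellinger distance is subadditive over independent SNPs. For one SNP it is at most a constant times the squared difference of the logits. Dividing by $c\bar P$ and summing over $(y,\mathbf x)$ therefore bounds the $\chi^2$ divergence for one individual by
$$Ct^2\sum_{\ell=0}^p\mathbb E_{z,z'}\big(G_\ell(z)-G_\ell(z')\big)^2+Ct^4 .$$
Its mean over the surfaces is at most $C(t^2pM^{-\alpha}+t^4)$.

Squared Hellinger distance is at most $\chi^2$, is at least $\mathrm{TV}^2$, and is subadditive over individuals. With Jensen's inequality this gives
$$\mathrm{TV}(\mathbb P',\mathbb P_1)^2\le Cn(t^2pM^{-\alpha}+t^4)\le C\delta^2\big(npM^{-2-2\alpha}+nM^{-4-2\alpha}\big)\le C\delta^2 .$$
The triangle inequality completes the proof. ∎

### §3.6 Proof of Proposition 3

Use the trait (14) with $M=\lceil(Bp)^{1/(2+\alpha)}\rceil$, where the constant $B\ge1$ is chosen below. Restricted to a square of the $M\times M$ grid, the measure $\lambda(z)\,dz$ annihilates affine functions and has $\mathcal E\le CM^{-4-\alpha}$. Lemma 7 gives
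$$\mathbb E\Big(\int_\Omega\lambda q_\ell\Big)^2\le CM^{-2-\alpha}\le\frac C{Bp}. \tag{16}$$

Let $\tilde X$ have columns $\mathbf 1$ and $x_\ell-2(\int_\Omega q_\ell)\mathbf 1$ for $1\le\ell\le p$. Given the surfaces, its rows are i.i.d. with squared norm at most $5p$. The binomial variances are bounded below, so the second moment matrix of a row has all eigenvalues at least $c$. Applying (9) to the whitened rows shows that all eigenvalues of $\tilde X^{\mathsf T}\tilde X$ are at least $cn$, with probability tending to one.

Write $\lambda$ also for the vector $(\lambda(z_i))_i$. By (16), $\mathbb E\|\tilde X^{\mathsf T}\lambda\|^2\le C(np+n^2/B)$. So with probability at least $0.95-o(1)$, the projection of $\lambda$ onto the column span of $\tilde X$ has squared norm at most $C(p+n/B)$. Choose $B$ so that this is at most $n/256$ for large $n$.

Every linear adjustment $w=y-v$ then has $|\langle v,\lambda\rangle|\le n/16$, whereas $\langle y,\lambda\rangle=n/8+o_P(n)$. Thus, with probability at least $0.9$, all of them satisfy $\langle w,\lambda\rangle\ge n/20$. By (15), $\mathcal E(w)\ge cn^2/p$. Since $\|w\|^2\le4n$, the proposition follows. ∎
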